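# Photodissociation Cross-Section Fluctuations without Supersymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using zonal polynomials we prove the Fyodorov–Alhassid formulas for the total photodissociation cross section of a chaotic system: the autocorrelation function, wherever it is finite, for orthogonal and unitary symmetry, and the distribution for unitary symmetry. The proof applies in the bulk of the spectrum of a large Gaussian random Hamiltonian, to any fixed number of arbitrarily coupled channels, when the photoexcited state does not overlap the channels.

---

A molecule lifted above its dissociation threshold by a photon often lingers in resonance states before it breaks up, and its absorption cross section then varies erratically with energy. When the internal motion is chaotic, these variations are described by random matrix theory. Their statistics depend only on the symmetry class and on the transmission coefficients of the decay channels [1–3]. Fyodorov and Alhassid [4] expressed the autocorrelation function of the cross section as a threefold integral for the Gaussian orthogonal ensemble (GOE) and as a twofold integral for the Gaussian unitary ensemble (GUE). For the GUE they also found the distribution.

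These formulas were obtained by Efetov's supersymmetry method [5]. The shortest later derivation known to us, by Gorin, Mehlig and Ihra [6], treats the photon as an extra channel and invokes the integral of Verbaarschot, Weidenmüller and Zirnbauer [1], which is itself the outcome of a long supersymmetric calculation. Both routes thus require anticommuting variables, a Hubbard–Stratonovich transformation, and coordinates on a saddle-point supermanifold together with their Berezinian. Here we replace this machinery by the expansion of $\mathrm{Tr}\,U^n$ in zonal polynomials. Only Young diagrams with at most two long rows and one long column occur. Their lengths become the integration variables, and the zonal polynomial becomes the product over channels. A single identity, Eq. (17) below, gives all three formulas.

Several ingredients have earlier sources. For closed systems the passage from Young diagrams to such integrals is due to Ha and to Lesage, Pasquier and Serban [7]; see also [8]. The limit of the zonal polynomials that we need is a special case of a theorem of Okounkov and Olshanski [9], although we prove it directly. Open quantum maps were studied in [10], and our comparison of ensembles is in the spirit of [11]. The variable $r$ used below is the reflection amplitude in a fictitious channel, as in [6,12]. We have not found these ingredients combined to derive the results of [4].

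The model is that of Ref. [4]. The closed molecule is an $N\times N$ matrix $H$ with density proportional to $\exp(-\beta N\,\mathrm{Tr}H^2/4)$, where $\beta=1$ (GOE) or $\beta=2$ (GUE). Fix an energy $|E|<2$ and put

$$\alpha=\frac2\beta,\qquad \rho=\frac{\sqrt{4-E^2}}{2\pi},\qquad \Delta=\frac1{N\rho},\qquad m=-\frac E2+i\pi\rho .$$

A fixed number $M\ge1$ of channels enters through $\hat\Gamma=\pi WW^\dagger=\sum_{c=1}^M\gamma_ce_ce_c^\dagger$, with fixed $\gamma_c>0$. The transmission coefficients $T_c$ are given by [1,2]

$$g_c\equiv 2/T_c-1=(\gamma_c+\gamma_c^{-1})/2\pi\rho .$$

Let $e_0$ be the normalized state produced by the dipole operator. We exclude direct processes and take $e_0,\dots,e_M$ orthonormal, and real for $\beta=1$. (Overlaps $e_0^\dagger e_c$ that vanish as $N\to\infty$ are also allowed, as we explain later.) The cross section at energy $\mathcal E=E+z\Delta/\pi$ is proportional to

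$$q(z)=\frac{\mathrm{Im}\,G(z)}{\pi\rho},\qquad G(z)=e_0^\dagger\,(H-i\hat\Gamma-\mathcal E)^{-1}e_0 . \tag{1}$$

We shall prove that for every real $\omega\neq0$, and also for $\omega=0$ if $\beta M>2$, the limit

$$S(\omega)=\lim_{N\to\infty}\frac{\langle q(\omega/2)\,q(-\omega/2)\rangle}{\langle q(0)\rangle^2}-1 \tag{2}$$

exists. For the GOE it equals

$$S(\omega)=\int_{-1}^1\!d\lambda\int_1^\infty\!\!d\lambda_1\int_1^\infty\!\!d\lambda_2\,\frac{(1-\lambda^2)(f_1+f_2)\cos[\omega(\lambda_1\lambda_2-\lambda)]}{\mathcal D^2}\prod_{c}\frac{g_c+\lambda}{[(g_c+\lambda_1\lambda_2)^2-(\lambda_1^2-1)(\lambda_2^2-1)]^{1/2}}, \tag{3}$$

where

$$f_1=2\lambda_1^2\lambda_2^2-\lambda_1^2-\lambda_2^2-\lambda^2+1,\qquad f_2=(\lambda_1\lambda_2-\lambda)^2,\qquad \mathcal D=\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda_1\lambda_2\lambda-1 .$$

For the GUE it equals

$$S(\omega)=\int_{-1}^1d\lambda\int_1^\infty d\lambda_1\,\frac{\lambda_1\cos[\omega(\lambda_1-\lambda)]}{\lambda_1-\lambda}\prod_c\frac{g_c+\lambda}{g_c+\lambda_1}. \tag{4}$$

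The oscillatory integrals have their usual meaning: one inserts $e^{-2\eta(\lambda_1\lambda_2-\lambda)}$ or $e^{-2\eta(\lambda_1-\lambda)}$ and lets $\eta\downarrow0$. This matters only for $\beta M\le2$, in which case the integrals diverge at $\omega=0$. Throughout, constants may depend on $E,\omega,M$ and $\gamma_c$, but not on $N$, which is taken large. For a matrix, $\mathrm{Re}\,B=(B+B^\dagger)/2$ and $\mathrm{Im}\,B=(B-B^\dagger)/2i$.

The first step is to trade $H$ for a unitary matrix. Let $R(z)$ be the block of $(H-\mathcal E)^{-1}$ on $e_0,\dots,e_M$, and let $\gamma=\mathrm{diag}(\gamma_c)$. With the subscript $\mathrm c$ denoting the whole channel block, Woodbury's identity gives

$$G=R_{00}-R_{0\mathrm c}(R_{\mathrm{cc}}+i\gamma^{-1})^{-1}R_{\mathrm c0}. \tag{5}$$

This is continuous on the set $\mathrm{Im}\,R\ge0$, where $\mathrm{Im}\,G\ge0$. Hence $r=(G-m)/(G-\bar m)$ is a continuous function of $R$ with $|r|\le1$, and $q=\mathrm{Re}\,[(1+r)/(1-r)]$. Define a second model by substituting, in the definition of $R$,

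$$(H-\mathcal E)^{-1}\ \longrightarrow\ \bar m+(m-\bar m)(1-\zeta U)^{-1},\qquad \zeta=e^{2iz/N}, \tag{6}$$

where $U$ belongs to the $N\times N$ circular ensemble with the same $\beta$. *We claim that $(R(z_1),R(z_2))$ has the same limit law in both models, and that this law is continuous in $z_1,z_2$ on the closed upper half-plane.*

Write the eigenvalues as $E+\varepsilon_j\Delta/\pi$, or as $e^{-2i\varepsilon_j/N}$ with $|\varepsilon_j|\le\pi N/2$. The eigenvectors are Haar distributed and independent of the levels, so in both models

$$R(z)=\sum_jv_jv_j^\dagger K(\varepsilon_j-z),\qquad v_j=\Sigma^{-1/2}\chi_j,\qquad \Sigma=\frac1N\sum_j\chi_j\chi_j^\dagger\to1 . \tag{7}$$

Here the $\chi_j$ are independent standard Gaussian vectors with $M+1$ real or complex components. The kernel is $K(x)=\pi\rho/x$ for $H$ and $K(x)=[\mathrm{Re}\,m+\pi\rho\cot(x/N)]/N$ for $U$. For bounded $z$ the second kernel is $O(1/|\varepsilon_j-z|)$, its imaginary part is at least that of the first, and their derivatives differ by $O(N^{-2})$.

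We use two known facts about closed systems. First, the points $\varepsilon_j$ converge in law to the same translation-invariant point process in both models [13]. Second, $m_N(z)=\sum_jK(\varepsilon_j-z)$ satisfies

$$\langle|m_N(z)-m|^p\rangle\le C_p(\mathrm{Im}\,z)^{-p}\qquad(\mathrm{Im}\,z\ge1,\ |z|\le\sqrt N). \tag{8}$$

For $H$ this holds for all $p\ge1$ by the local semicircle law [14], since the Stieltjes transform of the semicircle is $m+O(|z|/N)$. For $U$ we need only $p=2$, which follows from the geometric series in (6) and the bound $\langle|\mathrm{Tr}\,U^n|^2\rangle\le Cn$ [8].

By (8), $\sum_j|\varepsilon_j-iL|^{-2}\le\mathrm{Im}\,m_N(iL)/\pi\rho L$ has mean $O(1/L)$. Up to a constant, this sum bounds the variance of $\sum_j\chi_j\chi_j^\dagger K(\varepsilon_j-iL)$ at fixed levels, whose mean is $m_N(iL)$. Therefore $R(iL)\to m$ in probability as $N\to\infty$ and then $L\to\infty$. In the difference $R(z)-R(iL)$ the terms decay like $\varepsilon_j^{-2}$, so by the same estimate the levels beyond $\pm L'$ contribute $O(1/L')$ in probability. This difference thus converges in law to the corresponding sum over the common point process, which is almost surely continuous at any given $z$. Since the error $R(iL)-m$ does not depend on $z$, the claim follows.

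The second step is to solve the circular model exactly for $\mathrm{Im}\,z>0$. Put

$$A=\mathrm{diag}(a_0,a_1,\dots,a_M,1,\dots,1),\qquad a_c=\frac{\bar m+i/\gamma_c}{m+i/\gamma_c},\qquad |a_c|^2=1-T_c ,$$

where $|a_0|\le1$ is a free parameter. Since $a_c^{-1}=1+(m-\bar m)/(\bar m+i/\gamma_c)$, Woodbury's identity turns (5) and (6) into

$$\frac1{1-r}=\frac{G-\bar m}{m-\bar m}=\big[(1-\zeta AU)^{-1}\big]_{00}\Big|_{a_0=1}$$

(by continuity if some $a_c=0$). The determinant of $1-\zeta AU$ is affine in $a_0$. By Cramer's rule it therefore equals $1-a_0r$ times its value at $a_0=0$. Taking logarithms, and writing $[a_0^p]$ for the coefficient of $a_0^p$, we get

$$\frac{r^p}{p}=[a_0^p]\sum_{n\ge1}\frac{\zeta^n}{n}\,\mathrm{Tr}(AU)^n,\qquad p\ge1 . \tag{9}$$

To average these traces we recall three textbook properties of zonal polynomials [15]. For a Young diagram $\kappa$ with at most $N$ rows, let $\Phi_\kappa(X)$ be the Jack polynomial with parameter $\alpha$ in the eigenvalues of $X$, normalized by $\Phi_\kappa(1)=1$. Let $O$ be Haar distributed on the orthogonal or unitary group, and let $D_h$ denote the leading $h\times h$ minor. Then for diagonal $X,Y$

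$$\langle\Phi_\kappa(XOYO^\dagger)\rangle=\Phi_\kappa(X)\Phi_\kappa(Y),\qquad \Phi_\kappa(X)=\Big\langle\prod_{h}D_h(OXO^\dagger)\Big\rangle, \tag{10}$$

where $h$ runs over the column heights of $\kappa$. Third, the $\Phi_\kappa(U)$ are orthogonal in the circular ensemble, and in the expansion $n^{-1}\mathrm{Tr}\,U^n=\sum_{|\kappa|=n}c_\kappa\Phi_\kappa(U)$ the term $\kappa$ has mean square [15,8]

$$w_\kappa=\frac{\alpha^2\prod_{(i,j)\ne(1,1)}[\alpha(j-1)-(i-1)]^2}{\prod_{(i,j)}(\alpha\,\mathrm{arm}+\mathrm{leg}+1)(\alpha\,\mathrm{arm}+\mathrm{leg}+\alpha)}\ \prod_{(i,j)}\frac{N+\alpha(j-1)-i+1}{N+\alpha j-i}. \tag{11}$$

The products run over the boxes of $\kappa$. The arm and leg of a box count the boxes to its right and below it.

It follows that for diagonal $A$ and $A'$

$$\big\langle\mathrm{Tr}(AU)^n\,\overline{\mathrm{Tr}(A'U)^{n}}\big\rangle=n^2\sum_{|\kappa|=n}w_\kappa\,\Phi_\kappa(A\overline{A'}). \tag{12}$$

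Indeed, for $A'=1$ we average over the eigenvectors of $U$ by (10) and then use orthogonality. For unitary $A'$ we use the invariance $U\to A'^{-1/2}UA'^{-1/2}$. Both sides are polynomials in $\overline{A'}$, so (12) holds in general.

By the invariance $U\to e^{i\varphi}U$, traces with different $n$ are uncorrelated, and $\langle r^p\rangle=\langle r(z_1)^pr(z_2)^{p'}\rangle=0$ for $p,p'\ge1$. With $X=\mathrm{diag}(\xi,1-T_1,\dots,1-T_M,1,\dots,1)$, Eqs. (9) and (12) give

$$\big\langle r(z_1)^p\,\overline{r(z_2)}^{\,p'}\big\rangle=\delta_{pp'}\,p^2\sum_\kappa e^{2i(z_1-\bar z_2)|\kappa|/N}\,w_\kappa\,[\xi^p]\Phi_\kappa(X). \tag{13}$$

The third step is to recognize (13) as a Riemann sum. The weight (11) vanishes if $\kappa$ contains the box $(\alpha+1,2)$. For $\beta=2$ only the hooks $(\kappa_1,1^{l-1})$ remain, and $w_\kappa=1/n^2$. For $\beta=1$ there remain the single row, with $w_\kappa\le4[(2n-2)!!]^2/(2n)!=O(n^{-3/2})$, and the diagrams $(\kappa_1,\kappa_2,1^{l-2})$ with $2\le l\le N$. Put

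$$b(x)=\frac{\Gamma(x)}{\Gamma(x+\frac12)}\sim x^{-1/2},\qquad P=(2\kappa_1+l-2)(2\kappa_1+l-1)(2\kappa_2+l-3)(2\kappa_2+l-2).$$

For the latter diagrams the three products in (11) are

$$[(2\kappa_1-2)!!\,(2\kappa_2-3)!!\,(l-1)!]^2,\qquad \frac{(2\kappa_1-1)!\,(2\kappa_2-2)!\,(l-1)!\,(l-2)!\,P}{2\kappa_1-2\kappa_2+1},$$

and $\frac12(N+1-l)\,b(\kappa_1+\frac N2)\,b(\kappa_2+\frac{N-1}2)$. Hence

$$w_\kappa=\frac{(l-1)(N+1-l)(2\kappa_1-2\kappa_2+1)}{P}\,b(\kappa_1)\,b(\kappa_2-\tfrac12)\,b(\kappa_1+\tfrac N2)\,b(\kappa_2+\tfrac{N-1}2). \tag{14}$$

Set $y=l/N$ and $x_k=\alpha\kappa_k/N$ for $1\le k\le\alpha$, so that $n/N\to t\equiv y+\frac\beta2\sum_kx_k$. Divided by the volume of a lattice cell, $N^{-2}$ or $4N^{-3}$, the weights converge to the density of

$$d\nu=\frac{dx_1\,dy}{(x_1+y)^2}\quad(\beta=2),\qquad d\nu=\frac{y(1-y)(x_1-x_2)\,dx_1dx_2\,dy}{\prod_{k=1}^2(x_k+y)^2\sqrt{x_k(1+x_k)}}\quad(\beta=1), \tag{15}$$

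on $0<y<1$ and $x_1>0$, respectively $x_1>x_2>0$.

The channel factor comes from the second formula in (10). Let $0\le\xi\le1$ and $T=\mathrm{diag}(1-\xi,T_1,\dots,T_M)$. Then

$$D_h(OXO^\dagger)=\det\Big(1-\frac TN\sum_{j\le h}v_jv_j^\dagger\Big)\in[0,1],$$

with $v_j$ distributed as in (7). The product over columns is $D_1^{\kappa_1-1}D_l$ or $D_1^{\kappa_1-\kappa_2}D_2^{\kappa_2-1}D_l$. By the law of large numbers $D_l\to\det(1-yT)$, while the remaining factors tend to $\exp(-\frac\beta2\sum_kx_k\chi_k^\dagger T\chi_k)$. The Gaussian average gives $\Phi_\kappa(X)\to\phi(\xi)\mathcal F$, where

$$\phi(\xi)=\frac{1-y(1-\xi)}{\prod_k[1+x_k(1-\xi)]^{\beta/2}}\equiv\sum_{p\ge0}\phi_p\xi^p,\qquad \mathcal F=\prod_{c=1}^M\phi(1-T_c). \tag{16}$$

By (10) and the Cauchy–Binet formula, $\Phi_\kappa$ has nonnegative coefficients with sum one. The convergence therefore holds coefficientwise in $\xi$. Moreover, for $p\ge1$, symmetry and homogeneity give $[\xi^p]\Phi_\kappa(X)\le\partial_\xi\Phi_\kappa|_{X=1}=n/N$.

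This bound justifies the limit under the sum. For $\beta=1$ the single rows contribute $O(N^{-1/2})$. For the other diagrams (14) gives

$$nw_\kappa\le\frac{C}{\sqrt{\kappa_1\kappa_2}\,(\kappa_2+l)},\qquad\text{so that}\qquad N^2nw_\kappa\le Cx_1^{-1/2}(x_2y)^{-3/4}.$$

For $\beta=2$ we have $Nnw_\kappa\le C(x_1y)^{-1/2}$. The exponential in (13) supplies a factor $e^{-ct}$ with $c>0$. The resulting majorants are integrable and decrease in each variable, so dominated convergence applies. By the first step, the limit law of *either* model obeys

$$\big\langle r(z_1)^p\,\overline{r(z_2)}^{\,p'}\big\rangle=\delta_{pp'}\,p^2\int e^{2it(z_1-\bar z_2)}\,\phi_p\,\mathcal F\,d\nu\qquad(p,p'\ge1,\ \mathrm{Im}\,z_k>0). \tag{17}$$

We now read off the autocorrelation function. Take $z_{1,2}=\pm\omega/2+i\eta$ with $\eta>0$. From (16),

$$\sum_pp^2\phi_p=t^2+V,\qquad V=y(1-y)+\frac\beta2\sum_kx_k(1+x_k).$$

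This is $O(t+t^2)$ and hence integrable against $e^{-4\eta t}d\nu$. In the limit law the orthogonal series $q=1+2\,\mathrm{Re}\sum_{p\ge1}r^p$ therefore converges in mean square. Thus $\langle q\rangle=1$ and

$$\langle q(z_1)q(z_2)\rangle-1=2\int e^{-4\eta t}\cos(2\omega t)\,(t^2+V)\,\mathcal F\,d\nu . \tag{18}$$

Put $\lambda=1-2y$. For $\beta=2$ put $\lambda_1=1+2x_1$. Then $2t=\lambda_1-\lambda$ and $t^2+V=t\lambda_1$, so (18) is the damped integral (4). For $\beta=1$ put $\lambda_k=\cosh\theta_k$ and $1+2x_{1,2}=\cosh(\theta_1\pm\theta_2)$. Then

$$2t=\lambda_1\lambda_2-\lambda,\qquad 4t^2=f_2,\qquad 4V=f_1,\qquad 4(x_1+y)(x_2+y)=\mathcal D,$$

and $d\nu=4(1-\lambda^2)\mathcal D^{-2}d\lambda\,d\lambda_1d\lambda_2$ on $\lambda_1>\lambda_2>1$. The factor $\mathcal F$ becomes the product over channels in (3). After symmetrization in $\lambda_1,\lambda_2$, Eq. (18) is the damped integral (3).

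This finishes the calculation. It remains to show that rare, very high peaks do not spoil the exchange of the average with the limits $N\to\infty$ and $\eta\to0$, a point not discussed in [4,6]. For $\delta>0$ let $q^\delta=\mathrm{Im}[G/(1-i\delta G)]/\pi\rho$, a bounded continuous function of $G$ that is at most $|G|/\pi\rho$. Put $C_N^\delta(\eta)=\langle q^\delta(z_1)q^\delta(z_2)\rangle$.

*It suffices to prove that $C_N^\delta\to C_N^0$ as $\delta\to0$, uniformly in large $N$ and in $0\le\eta\le1$.* Indeed, by the first step $\lim_NC_N^\delta(\eta)$ exists and is continuous on $[0,1]$. The same then holds for $\lim_NC_N^0(\eta)$, which for $\eta>0$ is given by (18), by dominated convergence.

We average over one row of $H$, as in [16]. Let $H'$ be $H$ without its row and column $0$, and let $G'=(H'-i\hat\Gamma-\mathcal E)^{-1}$. Then

$$Z_k\equiv-1/G(z_k)=\mathcal E_k-H_{00}+N^{-1}\chi^\dagger G'(z_k)\chi ,$$

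where $\chi$ is a standard Gaussian vector independent of $H'$ and $H_{00}$. Writing each Lorentzian $\pi\rho\,q^\delta=-\mathrm{Im}\,(Z_k+i\delta)^{-1}$ as a Fourier integral, we obtain

$$(2\pi\rho)^2C_N^\delta=\int_{\mathbb R^2} e^{-\delta|s|}\psi(s)\,d^2s,\qquad \psi(s)=\Big\langle\exp\sum_k\big(is_k\mathrm{Re}Z_k-|s_k|\,\mathrm{Im}Z_k\big)\Big\rangle, \tag{19}$$

with $|s|=|s_1|+|s_2|$. We need an integrable majorant for $\psi$. The Gaussian integrals over $H_{00}$ and $\chi$ give

$$|\psi|\le e^{-(s_1+s_2)^2/\beta N}\big\langle|\det(1-i\alpha B)|^{-\beta/2}\big\rangle,\qquad B=\frac1N\sum_k\big[s_k\mathrm{Re}\,G'(z_k)+i|s_k|\,\mathrm{Im}\,G'(z_k)\big]. \tag{20}$$

Since $\mathrm{Im}\,B\ge0$, every singular value of $1-i\alpha B$ is at least one. We look for several large ones.

For fixed $J$ and $p$, and $L\le\sqrt N$, the probability that $[1,L]$ contains fewer than $J$ levels $\varepsilon_j$ of $H'$ is $O(L^{-p})$. To see this, note that (8) also holds for $H'$. Outside such an event, $\mathrm{Im}\,m_N$ is therefore close to $\pi\rho$ at both $L/2+iL/5$ and $L/2+iL/10$. But for $L\ge10$ a level outside $[1,L]$ contributes at least $3/2$ times as much at the first point as at the second, whereas $J$ levels contribute only $O(1/L)$. The same bound holds for $[-L,-1]$. For $[-L,L]$ it extends to all $L$, by monotonicity up to $L=N^2$ and by the bounded moments of $\|H'\|$ beyond.

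Up to a perturbation of rank $2M$, the matrix $B$ is normal with eigenvalues $\pi\rho\sum_ks_k/(\varepsilon_j-\tilde z_k)$, where $\tilde z_k$ is $z_k$ or $\bar z_k$. Their moduli are at least

$$c\,|(s_1+s_2)\varepsilon_j+(s_1-s_2)\omega/2|\,/\,(1+\varepsilon_j^2).$$

Let $\Lambda=|s_1+s_2|+|\omega(s_1-s_2)|$ be large, and take $L=\Lambda^{1/4}$. The last expression exceeds $c'\sqrt\Lambda$ on that one of the intervals $\pm[1,L]$ where its two terms have the same sign. If $|s_1+s_2|\le\sqrt\Lambda$, it does so on all of $[-L,L]$. Having $J$ levels in the relevant interval gives $|\det(1-i\alpha B)|\ge c''\Lambda^{(J-2M)/2}$. Our level counts apply unless both $\Lambda>N^2$ and $|s_1+s_2|>\sqrt\Lambda$, and in that case the prefactor in (20) is at most $e^{-\sqrt\Lambda/2}$. Hence, for every $p$,

$$|\psi(s)|\le C_p(1+\Lambda)^{-p}. \tag{21}$$

For $\omega\ne0$ this is the required majorant.

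For $\omega=0$ we also need decay along $s_1=-s_2$. Since $\mathrm{Im}\,G'\ge G'^\dagger\hat\Gamma G'$,

$$|\det(1-i\alpha B)|\ge\det(1+\alpha\,\mathrm{Im}\,B)\ge c|s|^M\det(G'G'^\dagger/N)_{\mathrm{cc}} .$$

The matrix $(G'G'^\dagger)^{-1}$ increases with $\eta$, so we may take $\eta=1$ on the right. The last determinant is then $\det(\pi\rho\,\mathrm{Im}R')/|\det(1-iR'\gamma)|^2$, where $R'$ is the channel block of the resolvent of $H'$ at $z=i$. Represent $R'$ as in (7). The matrices $\Sigma^{\pm1}$ have bounded moments. So does $R'$, by (8) and the equivalence of moments of Gaussian quadratic forms. Keeping only the $J$ levels nearest to zero, the farthest at distance $d$, gives

$$\det\mathrm{Im}R'\ge c\,(1+d^2)^{-M}\det\Big(\sum_{j\le J}\chi_j\chi_j^\dagger\Big)\Big/\det\Sigma .$$

The moments of $d$ are bounded by our level count. The Wishart determinant is a product of chi-square variables and has any prescribed negative moment for large $J$. Hölder's inequality now yields $|\psi|\le C|s|^{-\beta M/2}$. If $\beta M\ge3$, a geometric mean with (21) gives the majorant $C(1+|s|)^{-9/8}(1+|s_1+s_2|)^{-2}$.

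Finally, (19) must be checked at $\delta=0$. For $\eta>0$ this is Fubini's theorem, since $\mathrm{Im}Z_k\ge\mathrm{Im}\,\mathcal E_k$. For $\eta=0$ insert $\prod_k(1-e^{-L\,\mathrm{Im}Z_k})$ in both averages, which makes Fubini's theorem applicable. Each term of this product only adds to $\mathrm{Im}\,B$ a nonnegative matrix of rank at most $2M$, so the majorants hold uniformly in $L$. As $\mathrm{Im}Z_k>0$ almost surely, we may let $L\to\infty$. The same argument with a single factor $q$ gives $\langle q(0)\rangle\to1$. This proves (3) and (4).

Nothing changes if the overlaps $e_0^\dagger e_c$ merely tend to zero. On the span of $e_0,\dots,e_M$ we have $G=[R(1-i\hat\Gamma R)^{-1}]_{00}$, which is jointly continuous in $R$ and $\hat\Gamma$, so the limit law is the same. The $Z_k$ acquire constant and linear terms in $\chi$. These multiply the Gaussian integral by $e^{i\Xi}$, where $\Xi$ is a Schur complement of a matrix with nonnegative imaginary part. Thus $|e^{i\Xi}|\le1$, and (20) still holds.

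The distribution of the cross section is also contained in (17). Let $\beta=2$ and $z_1=z_2\to0$, using the first step on the left and monotone convergence on the right. With $\tau=x_1/(1+x_1)$ we have $\phi_p=\tau^p(x_1+y)/[x_1(1+x_1)]$ for $p\ge1$. Hence

$$\langle r^p\bar r^{p'}\rangle=\delta_{pp'}\,p^2\int_0^1\tau^{p-1}h\,d\tau,\qquad h=\int_{-1}^1\frac{d\lambda}{\lambda_1-\lambda}\prod_c\frac{g_c+\lambda}{g_c+\lambda_1},\qquad \lambda_1=\frac{1+\tau}{1-\tau}. \tag{22}$$

Since $h=O((1-\tau)^{M+1})$ as $\tau\to1$, these moments tend to zero. So $|r|<1$ and $q>0$ almost surely. Regarding $h$ as a function of $\tau=|r|^2$, we can restate (22) as

$$\langle f(r)\rangle=f(0)+\frac1{4\pi}\int_{|r|<1}h\,\nabla^2f\,d^2r .$$

This holds for polynomials in $r,\bar r$, and therefore for all smooth $f$.

Pass to the half-plane by $u+iq=i(1+r)/(1-r)$. The form $\nabla^2f\,d^2r$ is conformally invariant, and $\lambda_1=q_{\rm eff}+u^2/2q$ with $q_{\rm eff}=(q+q^{-1})/2$. Take for $f$ a smooth function $F(q)$ of compact support in $(0,\infty)$, times a smooth cutoff in $u/L$. As $h$ is integrable on the strip supporting $F$, we may let $L\to\infty$ and obtain

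$$\langle F(q)\rangle=F(1)+\frac1{4\pi}\int F''(q)\,h\,du\,dq .$$

Changing from $u$ to $\lambda_1$, we find that for the GUE the limit law of $\sigma/\langle\sigma\rangle$, as a distribution on $q>0$, is

$$\mathcal P(q)=\delta(q-1)+\frac1{4\pi}\frac{\partial^2}{\partial q^2}\left[\sqrt{2q}\int_{q_{\rm eff}}^\infty\frac{d\lambda_1}{\sqrt{\lambda_1-q_{\rm eff}}}\int_{-1}^1\frac{d\lambda}{\lambda_1-\lambda}\prod_c\frac{g_c+\lambda}{g_c+\lambda_1}\right]. \tag{23}$$

This is the formula of Ref. [4] for arbitrary transmission coefficients.

In conclusion, we have proved the GOE and GUE autocorrelation functions and the GUE distribution of the indirect photodissociation cross section, for any fixed set of channels and any energy in the bulk. The outside input consists of classical properties of zonal polynomials and of spectral results for closed systems. All dependence on the channels comes from the identity (12) and the Gaussian integral (16). We have not treated parametric correlations. For the GOE, Eq. (17) determines the distribution through the moments of $r$, but we have not put it in closed form; for that problem see [12].

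---

[1] J.J.M. Verbaarschot, H.A. Weidenmüller and M.R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y.V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997).

[3] Y.V. Fyodorov and D.V. Savin, *Random Matrix Theory for Chaotic Wave Scattering and Transport*, arXiv:2606.10957 (2026).

[4] Y.V. Fyodorov and Y. Alhassid, Phys. Rev. A **58**, R3375 (1998).

[5] K.B. Efetov, Adv. Phys. **32**, 53 (1983).

[6] T. Gorin, B. Mehlig and W. Ihra, J. Phys. A **37**, L345 (2004).

[7] Z.N.C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B **435**, 585 (1995).

[8] T. Jiang and S. Matsumoto, Ann. Probab. **43**, 3279 (2015), Eq. (1.2), Lemmas 4.1 and 4.2, and Propositions 1 and 3.

[9] A. Okounkov and G. Olshanski, Int. Math. Res. Not. **1998**, 641.

[10] Y.V. Fyodorov and H.-J. Sommers, JETP Lett. **72**, 422 (2000).

[11] P.W. Brouwer, Phys. Rev. B **51**, 16878 (1995); M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

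[12] D.V. Savin, H.-J. Sommers and Y.V. Fyodorov, JETP Lett. **82**, 544 (2005).

[13] P.J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chaps. 5–7; B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009) and **209**, 275 (2017).

[14] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022), Theorem 1.1 and Remark 1.3.

[15] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995), Secs. VI.10 (with Example 1) and VII.3; J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford University Press, 1994), Chap. XI.

[16] L. Erdős, B. Schlein and H.-T. Yau, Int. Math. Res. Not. **2010**, 436.
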